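# On the Node-Fault Capacity of an RBF Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fault injection training reduces the error that stuck-at-zero nodes cause in an RBF network, but cannot remove it. This paper shows that the error can be removed at constant node redundancy, if ramp nodes and acyclic connections among hidden nodes are allowed. For every fault rate $p<1$, a single-output RBF network with $M$ nodes of common width is computed exactly on a compact input set, with probability tending to one, by $(1+\varepsilon)M/(1-p)$ Gaussian nodes and $O_{p,\varepsilon}(M)$ ramp nodes. Every hidden node may fail, including those that detect and repair faults. For almost all centers, $(1-\varepsilon)M/(1-p)$ Gaussian nodes are not enough on any ball, so the capacity of a faulty Gaussian node is $1-p$. It is also shown that $2M+O(k^4\log M)$ nodes suffice to tolerate every set of $k$ faults. Arithmetic is exact, weights and fan-in are unrestricted, and the inputs, connections and output summation are fault free.

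## 1 Introduction

A neural network can be protected against node fault either by training or by adding nodes. Methods of the first kind include fault injection [15] and explicit regularization [10]. For an RBF network, Sum, Leung and Ho [17] showed that these two methods minimize the same objective function, namely the training error plus a penalty proportional to the fault rate. The penalty reflects a limit of the architecture, and no choice of weights eliminates the error due to faults.

Methods of the second kind go back to von Neumann [18]. For Boolean circuits of bounded fan-in, logarithmic redundancy is always sufficient [14] and sometimes necessary [7], although constant redundancy suffices for almost all Boolean functions [14]. Codes give polylogarithmic redundancy for parallel computation with encoded input and output [16], and have been used to compute binary linear maps with faulty decoders [20].

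For neural networks, Phatak and Koren [13] found that complete tolerance of single faults by replication needs at least triple redundancy in their model. Approximation under node or connection faults is studied in [3, 11, 21], with network sizes that depend on the accuracy required. The closest work is by Zlokapa *et al.* [22]. They protect rectifier nodes against stuck-at-zero faults by concatenated median voting, using skip connections. Their redundancy is polylogarithmic, and the fault rate must lie below a threshold estimated at 3.7%. More recently, McCourt, Fiete and Chuang [12] conjectured from experiments that language models trained under weight faults keep a constant fraction of their capacity at every size.

This leaves a basic question about the model of [17]. A fraction $1-p$ of the nodes survive. Can that fraction do the work of equally many perfect nodes, when the faults are not known in advance and no reliable decoder is available?

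In this paper the question is answered for single-output RBF networks, with linearly many faulty ramp nodes as the only additional components. Exact computation is possible at every rate below $1-p$ basis functions per Gaussian node. For generic centers it is impossible at any higher rate. To our knowledge, this is the first exact protection of these networks at constant node redundancy. The construction also covers rectifier networks with one hidden layer. The networks are designed rather than learned, so the conjecture of [12] is not settled here.

The network models are defined in Section 2. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 RBF networks with node fault

Let $X\subset R^d$ be compact. The function to be computed on $X$ is

$$f(x)=\sum_{i=1}^M\theta_i\phi_i(x),\qquad \phi_i(x)=\exp\left(-\frac{\|x-c_i\|^2}{\sigma}\right). \tag{1}$$

The output of each hidden node is multiplied by $1-\beta$, where $\beta\in\{0,1\}$. The node is *faulty* if $\beta=1$ and *works* otherwise. Under *random multinode fault*, these variables are independent and $P(\beta=1)=p$, with $0<p<1$.

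### 2.1 Conventional network

For a data set $\{(x_n,y_n)\}_{n=1}^N$, let $H_\phi=\frac1N\sum_n\phi(x_n)\phi(x_n)^T$ and let $Q_g$ be its diagonal part. By [17], fault injection training minimizes

$$\frac1N\sum_{n=1}^N(y_n-f(x_n))^2+p\,\theta^T(Q_g-H_\phi)\theta. \tag{2}$$

Widening the hidden layer helps only slowly. Suppose that it has $M'$ nodes and that the faulty output at $x_n$ has mean $m$. By the Cauchy–Schwarz inequality, its variance is at least $pm^2/((1-p)M')$. Minimizing over $m$ shows that the expected squared error is at least $p\,y_n^2/(p+(1-p)M')$.

Private spares are also expensive. If each basis function has $r$ copies, then all of them keep a working copy with probability $(1-p^r)^M$. Hence $r$ must be of order $\log M$.

### 2.2 Network with lateral connections

In a *lateral network*, the hidden nodes are arranged in a fixed order. A *signal* is a fixed affine combination of the input $x$ and the node outputs. Each node receives a net input $v$, which is a signal involving only earlier nodes. There are two kinds of node.

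- A *basis node* outputs $(1-\beta)\,g(x,v)$, where $g(x,v)=\exp(v-\|x\|^2/\sigma)$.
- A *ramp node* outputs $(1-\beta)\operatorname{sat}(v)$, where $\operatorname{sat}(v)=\min\{1,\max\{0,v\}\}$.

Thus a basis node is a Gaussian node as in (1) whose gain is modulated by earlier nodes. The network output $\tilde f(x)$ is a signal. All weights are fixed before the faults occur. As in [17], faults affect hidden nodes and nothing else. The size of a network is its number of hidden nodes.

Put $u_i(x)=\log|\theta_i|+(2c_i^Tx-\|c_i\|^2)/\sigma$, or $u_i=0$ if $\theta_i=0$. Then (1) becomes

$$f(x)=\sum_{i=1}^M\tau_i\,g(x,u_i(x)),\qquad \tau_i\in\{-1,0,1\},\quad u_i\text{ affine}. \tag{3}$$

Our constructions apply to any function $g$ with the following property, which the Gaussian has.

**(A)** The function $g$ is continuous and nonnegative. Moreover, $g\ge\eta>0$ on $X\times I$, where $I$ is a compact interval containing $0$ and all values $u_i(x)$ for $x\in X$.

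## 3 Main Results

### 3.1 Random multinode fault

**Theorem 1.** *Let $0<p<1$ and $0<\varepsilon\le1$. There are constants $C_0$ and $M_0$, depending only on $p$ and $\varepsilon$, with the following property. For every $f$ of the form (3) satisfying (A), with $M\ge M_0$, there is a lateral network with at most $(1+\varepsilon)M/(1-p)$ basis nodes and $C_0M$ ramp nodes such that, under random multinode fault,*

$$P\big(\tilde f(x)=f(x)\text{ for all }x\in X\big)\ge1-\exp(-M^{1/25}). \tag{4}$$

*Moreover, $|\tilde f|\le A:=\max_X|f|$ on $X$ under every fault pattern.*

The constants do not depend on the input dimension, the centers, the width or the weights. For data with $x_n\in X$, it follows at once that

$$E\,\frac1N\sum_n(y_n-\tilde f(x_n))^2\le\frac1N\sum_n(y_n-f(x_n))^2+\big(A+\max_n|y_n|\big)^2e^{-M^{1/25}}. \tag{5}$$

The fault penalty of (2) is therefore replaced by a term that decays faster than any power of $M$.

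For rectifier networks, one kind of node is enough.

**Corollary 1.** *Let $f(x)=\sum_{i=1}^M\theta_i\max\{0,a_i^Tx+b_i\}$, with $M$ large in terms of $p$. Then a lateral network consisting only of $O_p(M)$ ramp nodes satisfies (4).*

To see this, put $u_i=|\theta_i|(a_i^Tx+b_i)$, choose $K>2\max_{i,x}|u_i(x)|$, and let $g(x,v)=K\operatorname{sat}(1-v/K)$. On $I=[-K/2,K/2]$ we have $g=K-\max\{0,v\}\ge K/2$. So (A) holds, $f$ has the form (3) up to an additive constant, and each basis node is a scaled ramp node.

### 3.2 Optimality of the rate

**Theorem 2.** *Let $f$ be given by (1), with all $\theta_i\ne0$ and with centers linearly independent over the rationals. Suppose that $X$ contains a ball. If a lateral network with Gaussian basis nodes computes $f$ on $X$ under some fault pattern, then at least $M$ basis nodes work in that pattern.*

*Consequently, if $0<\varepsilon<1$ and the network has at most $(1-\varepsilon)M/(1-p)$ basis nodes, it computes $f$ with probability at most $\exp(-\varepsilon^2M/2)$. This holds for any number of ramp nodes, even fault-free ones.*

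The condition on the centers holds for almost every choice, in every dimension. Theorems 1 and 2 thus identify $1-p$ as the capacity of a Gaussian node for exact computation. They also show that the least total size is of order $M$.

### 3.3 Worst-case multinode fault

**Theorem 3.** *Let $f$ be of the form (3) and satisfy (A), with $M\ge2$, and let $k\ge1$. There is a lateral network that computes $f$ on $X$ under every pattern of at most $k$ faults. It has $M+O(k^4\log M)$ basis nodes and $M+O(k^4\log M)$ ramp nodes, where the implied constants are absolute.*

So redundancy $2+o(1)$ gives complete tolerance of $M^{1/5}$ faults, whereas private spares need redundancy at least $k+1$.

## 4 Proof of Theorems

Several ingredients are borrowed. Compensation for lost neurons through lateral inhibition appears in [1], and real-valued checksums in [9]. The line sums of Lemma 3 follow orthogonal Latin square codes [8]. Iterating codes of increasing rate is due to Elias [4], and hierarchical fault tolerance is developed in [6, 19]. Theorem 2 uses a transcendence degree argument of the kind standard in algebraic complexity [2]. Theorem 3 uses perfect hashing [5]. The new part is the recursion of Section 4.2, which repeatedly compresses the unfinished work of a faulty nonlinear computation.

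### 4.1 Building blocks

Since $X$ is compact and there are finitely many fault patterns, every signal is bounded. The letter $K$ denotes a sufficiently large scaling constant, chosen separately at each use. Square brackets denote the indicator of a condition. Let $\pi=1-(1-p)^2$.

**Lemma 1 (bundles).** *Any node can be replaced by a bundle of at most $2r$ nodes, divided into $r$ groups, with the following behavior. If some group has no faulty node, a signal of the bundle equals the output of the working node. Otherwise this signal is zero, and we say that the bundle fails. Failure has probability at most $\pi^r$ and requires at least $r$ faults.*

*Proof.* For a ramp node with net input $v$, take $K\ge\max\{1,\sup v\}$. Use ramp nodes $h_1,\dots,h_r$, where $h_l$ has net input $v-K\sum_{i<l}h_i$. The first working node outputs $\operatorname{sat}(v)$. Every later node has net input $v-K\operatorname{sat}(v)\le0$. So $\sum_lh_l$ is the required signal.

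For a basis node, take copies $g_1,\dots,g_r$, bounded by $K$, and ramp nodes $h_l$ with net inputs $g_l/K-\sum_{i<l}h_i$. The groups are the pairs $(g_l,h_l)$. The same argument shows that $K\sum_lh_l$ is the required signal. **Q.E.D.**

A *program* is a subnetwork built from affine combinations and three operations.

- **Test.** For an integer $v$, one ramp node gives $\operatorname{sat}(v)=[v\ge1]$. Conjunctions of any number of bits, and comparisons of integers, therefore cost $O(1)$ nodes.
- **Gate.** For a bit $b$ and $|z|\le K/2$, one ramp node gives
$$bz=2K\operatorname{sat}\left(\frac z{2K}+b-\frac12\right)-Kb. \tag{6}$$
- **Evaluation.** A basis node $h$ receives a net input in $I$. The ramp node $\operatorname{sat}(h/\eta)$ then gives a bit telling whether $h$ works.

A program is *legal* on an argument if these requirements on $v$, $b$, $z$ and the net inputs hold whenever its ramp nodes work, whichever basis nodes are faulty. In such a run, no ramp node has net input in $(0,1/4)$. What a program *returns* is its result when it has no faults.

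**Lemma 2 (certificates).** *Consider a program of size $S$, legal on its argument, in which one test is designated as the accept bit. By adding $O(S)$ ramp nodes we obtain a node $\chi$ with the following properties under every fault pattern.*

1. *$\chi\in\{0,1\}$.*
2. *If $\chi=1$, then the accept bit is $1$, and every node of the program has the output it would have with the same basis faults and no ramp faults.*
3. *If no ramp node is faulty, then $\chi$ equals the accept bit.*

*Proof.* Call the outputs described in property 2 correct. Put $\chi_0=1$. For the $l$-th ramp node of the program, with net input $v$ and output $h$, add the three nodes

$$\alpha=\operatorname{sat}(4h),\qquad\alpha'=\operatorname{sat}(1-4v),\qquad\chi_l=\operatorname{sat}(\alpha+\alpha'+2\chi_{l-1}-2).$$

We show by induction that $\chi_l$ is a bit, and that $\chi_l=1$ only if the first $l$ ramp nodes are correct. If $\chi_{l-1}=0$, then $\chi_l=0$. If $\chi_{l-1}=1$, then $v$ is correct, so $v\le0$ or $v\ge1/4$.

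In the first case, $h=0$ is correct, $\alpha=0$, and $\alpha'$ is a bit. In the second case, $\alpha'=0$ and $\alpha$ is a bit, and $\alpha=1$ only if $h\ne0$, that is, only if $h$ is correct. In both cases $\chi_l$ is a bit, and it equals $1$ if the four nodes work.

Finally, let $\chi=\operatorname{sat}(\chi_{\rm last}+b-1)$, where $b\in[0,1]$ is the output of the accept node. **Q.E.D.**

**Lemma 3 (selection and recovery).** *Consider $m$ vectors of length $n\ge1$, each with a mark bit, of which at most $s$ are marked.*

1. *A program of size $O(smn)$ returns $s$ vectors, namely the marked ones followed by zero vectors.*
2. *If $m=q^2$, there is a fixed family of at most $s^2q$ index sets, called lines, for which a program of size $O(smn)$ returns all $m$ vectors. Its arguments are the marks, the sum of the vectors on each line, and the $m$ vectors with the marked ones replaced by zero.*

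*Both programs are legal on these arguments, and they return zeros on the zero argument.*

*Proof.* (1) For the $l$-th output, gate each vector by the bit saying that it is marked and that exactly $l-1$ earlier vectors are marked. Add the results.

(2) Index the vectors by $(\xi,\xi')\in\{0,\dots,q-1\}^2$. The lines are the nonempty level sets of $\xi+\lambda\xi'$, for $\lambda=0,\dots,s-1$. There are at most $sq$ lines for each $\lambda$. Every point lies on $s$ lines, and two points share at most one line. Hence every marked point lies on a line with no other marked point.

Subtract the unmarked vectors from the line sums. For each point and each $\lambda$, gate the reduced line sum by the bit saying that the point is marked and that $\lambda$ is its first slope whose line carries exactly one mark. Summing over $\lambda$ recovers each marked vector. **Q.E.D.**

### 4.2 Random multinode fault (Theorem 1)

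The network works in rounds. In each round it attempts the unfinished work and then subtracts out the data of all work certified as finished. A fault may leave unneeded data behind, but it never erases needed data. What remains is sparse, so it can be replaced by a much shorter list of checksums. These are signals and cost no nodes. The next round handles fewer data and can therefore afford larger bundles.

We first describe the network without bundles. They are inserted when the failure probability is estimated.

**The tree.** Let $L$ be a large integer, to be chosen in terms of $p$ and $\varepsilon$. For $j\ge0$ and $t\ge-1$, put

$$s_j=2^{j+3},\qquad m_j=(Ls_j^3)^2,\qquad B_j=L\,m_1\cdots m_j,\qquad\delta_t=16\,L^{-t}\,2^{-t(t-1)}.$$

For $t\ge0$, put $\kappa_t=\delta_tB_{2t}$. We have $\kappa_0=16L$ and $\delta_{t+1}=\delta_t/(L4^t)$. It follows that $\kappa_t$ is an integer, and that $\kappa_t\ge m_{2t}$ for $t\ge1$. We also obtain, for $t\ge0$,

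$$\delta_{t-1}\le Ls_j\delta_t\quad(j\ge2t),\qquad\qquad\delta_tB_{j-1}\ge Ls_j\quad(j>2t). \tag{7}$$

Suppose for now that $f$ has $B_{2T}$ terms. Take a tree with levels $0,\dots,2T$, in which each vertex of level $j\ge1$ has $m_j$ children and each leaf holds $L$ terms of (3). A vertex of level $j$ then has $B_j$ terms below it.

There are rounds $t=0,\dots,T$. The *base vertices* of round $t$ are those of level $2t$. Each base vertex $c$ contributes a signal $o_c$, and the output is the sum of all contributions. For a vertex $a$ of level at least $2t$, define its *remainder* by

$$\Delta_a^t=(\text{sum of the terms below }a)-(\text{contributions from the subtree of }a\text{ in rounds}\le t).$$

We want the root to have remainder zero after round $T$.

**The invariant.** After round $t$, each vertex $a$ of level $j\ge2t$ has a bit, which says whether $a$ is *good* in that round, and a list of signals $Z_a^t$. Above the lowest such level, $Z_a^t$ consists of the children's lists followed by entries of its own. The layout depends only on $t$ and $j$. We maintain the following statements for every $x\in X$ and **every** fault pattern, with an absolute constant $C_1$.

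- **(I1)** The list $Z_a^t$ has at most $\delta_{t+1}B_j/4$ entries.
- **(I2)** If $t\ge0$ and a base vertex $c$ is good, then $\Delta_c^t=0$.
- **(I3)** There is a program $R_{t,j}$ of size at most $C_1s_j\delta_tB_j$, common to all vertices of level $j$. If $a$ is good, it is legal on $Z_a^t$ and returns $\Delta_a^t$. On the zero list it is legal and returns zero.

To start, declare every vertex good in round $-1$. Let $Z_a^{-1}$ list the triples $(u_i(x),[\tau_i=1],[\tau_i=-1])$ of the terms below $a$. The program $R_{-1,j}$ uses one evaluation and two gates per term. The invariant then holds for $t=-1$.

**Round $t$.** There are five steps.

*Step 1: arranging the data.* Give each base vertex $c$ a vector $w_c$ with $\kappa_t-2$ positions. Let $W_a$ be the concatenation of these vectors over the subtree of $a$. Put $Z_c^{t-1}$ at the start of $w_c$. Then, level by level upwards, put the own entries of each $Z_a^{t-1}$ in the first unused positions of $W_a$. Fill the remaining positions with zeros.

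There is enough room by (I1), since $W_a$ has at least $\delta_tB_j/2$ positions at level $j$. Thus $Z_a^{t-1}$ occupies positions of $W_a$ that depend only on $t$ and $j$. This step only renames signals.

*Step 2: computing.* Each base vertex $c$ runs a program with result $o_c$ and with a certificate $\chi_c$ from Lemma 2.

For $t=0$, the program has $L'=\lceil(1+\varepsilon/4)L/(1-p)\rceil$ basis nodes $h_1,\dots,h_{L'}$. Number the terms of the leaf from $1$ to $L$. Let $b_{li}$ be the bit saying that exactly $i-1$ of $h_1,\dots,h_{l-1}$ work. Node $h_l$ has net input $\sum_ib_{li}u_i(x)$, and $o_c=\sum_{l,i}\tau_ib_{li}h_l$. The program accepts if at least $L$ basis nodes work. Its size is $O(LL')$.

For $t\ge1$, let $j=2t$. Call a child of $c$ *busy* if one of its own children was not good in round $t-1$. By (I2), the other children have remainder zero. Test whether all children of $c$ were good in round $t-1$ and at most $s_j$ of them are busy. If so, mark the busy children, and otherwise mark none.

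Select the lists $Z^{t-1}$ of the marked children by Lemma 3(1), and feed them to $s_j$ copies of $R_{t-1,j-1}$. Let $o_c$ be the sum of the returned remainders. The program accepts if the test succeeds and all its basis nodes work. It is legal, since each copy receives either the list of a good vertex or zeros. By (I1), (I3) and (7), its size is at most

$$O(s_j\kappa_t)+s_jC_1s_{j-1}\delta_{t-1}B_j/m_j=O(s_{2t}\kappa_t). \tag{8}$$

In both cases, $\chi_c=1$ implies $o_c=\Delta_c^{t-1}$, and hence $\Delta_c^t=0$.

*Step 3: releasing.* From the root downwards, one test node per vertex computes a bit $\rho_a$. We say that $a$ is *released* if $\rho_a=1$. Above the base, the test asks that the parent be released and that all children were good in round $t-1$. At a base vertex $c$, it asks that the parent be released and that $\chi_c=1$. At the root, the condition on the parent is omitted.

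A fault can only turn such a bit into zero. Therefore a released vertex does satisfy its conditions, and every descendant of an unreleased vertex is unreleased.

*Step 4: subtracting.* For each entry $z$ of $(w_c,o_c)$, compute $\rho_cz$ by (6) and subtract the result from $z$. Let $e_c$ be the vector of these differences, followed by the number $\ell_c$ of unreleased vertices on the path from $c$ to the root, endpoints included. All $\kappa_t$ entries of $e_c$ are signals.

Apply Lemma 2 to these gates, with accept bit $\operatorname{sat}(\rho_c)$. Declare $c$ good in round $t$ if the certificate is $1$. A good base vertex is released and has $e_c=0$. This proves (I2).

If $\rho_c=0$, the ramp node in (6) has negative net input, so it outputs zero whether or not it is faulty. Hence

$$\text{if $c$ is unreleased, then }e_c=(w_c,o_c,\ell_c). \tag{9}$$

*Step 5: compressing.* Let $E_a$ be the concatenation of the vectors $e_c$ over the subtree of $a$. At level $j$ it has length $\delta_tB_j$. For a base vertex, $Z_c^t$ is empty.

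Now proceed upwards. At a vertex $a$ of level $j>2t$, mark the children that are not good in round $t$. One test node declares $a$ good if at most $s_j$ children are marked. The own entries of $Z_a^t$ are the $m_j$ marks and the line sums of the children's vectors $E$, taken from Lemma 3(2) with $s=s_j$.

There are at most $m_j/(Ls_j)$ lines. By (7), there are at most $2\delta_tB_j/(Ls_j)$ own entries. The length of $Z_a^t$ is therefore at most

$$\sum_{i>2t}\frac{2\delta_tB_j}{Ls_i}=\frac{\delta_{t+1}B_j}4,$$

which is (I1). Note that a good vertex above the base has a good child, since $s_j<m_j$. So every good vertex has a good base vertex in its subtree, and is therefore released.

**Proof of (I3).** We first give, for $2t\le j<2T$, a program $F_j$ that returns $\Delta_a^t$ from $E_a$ whenever $a$ has level $j$ and a released parent.

Call a vertex $b$ in the subtree of $a$ *maximal* if it is unreleased and its parent is released. Every unreleased base vertex in this subtree lies in the subtree of exactly one maximal vertex. Released base vertices have remainder zero. Hence

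$$\Delta_a^t=\sum_{b\text{ maximal}}\Delta_b^{t-1}-\sum_{c\text{ unreleased base}}o_c, \tag{10}$$

where both sums range over the subtree of $a$.

A maximal vertex $b$ was good in round $t-1$, because its parent is released. By (9) and Step 1, its list $Z_b^{t-1}$ appears unchanged at fixed positions of $E_b$. Furthermore, a vertex $b$ of level $i$ is maximal exactly when $\ell_c=i-2t+1$, where $c$ is the first base vertex in its subtree.

For each vertex $b$ of level $i\in[2t,j]$ in the subtree, $F_j$ gates these positions by this condition and applies $R_{t-1,i}$. It adds the returned remainders. It then subtracts the entries in the positions of the $o_c$, each gated by $[\ell_c\ge1]$. This gives (10).

Every copy of $R_{t-1,i}$ receives either the list of a good vertex or zeros, so $F_j$ is legal. It is also legal on the zero argument, where it returns zero. Since $j+1\le s_j$, there is an absolute constant $C$ such that

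$$|F_j|\le\sum_{i=2t}^j(C\delta_t+C_1s_i\delta_{t-1})B_j\le s_j(C\delta_t+2C_1\delta_{t-1})B_j. \tag{11}$$

We now construct $R_{t,j}$ by induction on $j$, so that it returns $E_a$ as well as $\Delta_a^t$. For $j=2t$, it returns zeros and uses no nodes. For $j>2t$, it acts as follows.

1. Gate the list of each child by the bit saying that the child is unmarked, and apply $R_{t,j-1}$. This gives $E$ and $\Delta^t$ for the good children, and zeros for the others.
2. Recover the vectors $E$ of the marked children by Lemma 3(2). This gives $E_a$.
3. Select those vectors by Lemma 3(1), and apply $s_j$ copies of $F_{j-1}$. Add their results to the remainders from the first step.

If $a$ is good, it is released and has at most $s_j$ marked children. So all three steps are legal and correct. On the zero list, every subprogram receives zeros and returns zeros.

By (7) and (11), the copies of $F_{j-1}$ have total size at most

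$$s_j\delta_tB_j\,\frac{Cs_j+C_1Ls_j^2}{L^2s_j^6}\le\left(C+\frac{C_1}4\right)s_j\delta_tB_j.$$

The copies of $R_{t,j-1}$ have total size at most $\frac12C_1s_j\delta_tB_j$. If $C$ is large enough, the other operations cost at most $Cs_j\delta_tB_j$. The choice $C_1=8C$ gives (I3).

**A sufficient condition for success.** Put $\omega_n=\sqrt L\,2^{n(n+3)/2}$, so that $\omega_n=s_n\omega_{n-1}/4$. Every node was introduced in some round $t$ for some vertex, of level $j$ say. Replace it by a bundle with

$$r=\lceil4\omega_{j-t}/\log(1/\pi)\rceil. \tag{12}$$

The only exceptions are the basis nodes of round $0$, which stay single. By Lemma 1, the new network behaves as the old one, with failed bundles acting as faulty nodes.

Call a vertex $a$ of level $j\ge2t$ *$t$-sound* if the following hold.

- **(S1)** None of its bundles of round $t$ fails. If $a$ is a leaf, at least $L$ of its basis nodes work.
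- **(S2)** If $t\ge1$, then $a$ and all its children are $(t-1)$-sound.
- **(S3)** If $j>2t$, at most $s_j$ children are not $t$-sound. If $j=2t\ge2$, at most $s_j$ grandchildren are not $(t-1)$-sound.

Soundness does not depend on $x$. It depends only on faults in the subtree of $a$, so it is independent across disjoint subtrees.

*Claim. If $a$ is $t$-sound and its parent, if any, is released in rounds $0,\dots,t$, then $a$ is released and good in round $t$.*

We use induction on $t$, and then on the level $j$. By (S2) and induction, $a$ was released in rounds $0,\dots,t-1$. Its children are $(t-1)$-sound, so they were released and good in those rounds. When $t=0$, they are good in round $-1$ by definition.

Suppose $j>2t$. By (S1), $a$ is released in round $t$. Its $t$-sound children are then good, by induction on the level. By (S3) and (S1), $a$ is good.

Suppose $j=2t\ge2$. By induction, the $(t-1)$-sound grandchildren were good in round $t-1$. So at most $s_j$ children are busy, and the program of Step 2 accepts. If $j=t=0$, it accepts by (S1). In both cases, (S1) and Lemma 2 show that $a$ is released and good. This proves the claim.

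By (I2), the output is exact on all of $X$ whenever the root is $T$-sound.

**The failure probability.** Write $n=j-t$, so that $t\le n\le j\le2n$. Before bundling, a vertex uses two nodes in round $t$ if $j>2t$. A base vertex uses $O(s_{2t}\kappa_t)$ nodes, or $O_p(L^2)$ if it is a leaf.

The logarithms of these counts are $O_p((n+1)^2\log L)$, and each bundle fails with probability at most $e^{-4\omega_n}$. By the Chernoff bound, a leaf has fewer than $L$ working basis nodes with probability $e^{-\Omega_\varepsilon(L)}$. So if $L$ is large, then for all $t$ and $j$,

$$P(\text{(S1) fails})\le\tfrac14e^{-2\omega_n}\qquad\text{and}\qquad(4m_{2n+2})^{n+4}\le e^{\omega_n}. \tag{13}$$

Let $P_{t,j}$ be the probability that a vertex of level $j$ is not $t$-sound. We prove, by induction on $t$ and then on $j$, that

$$P_{t,j}\le(4m_{2n})^te^{-2\omega_n}\le e^{-\omega_n}. \tag{14}$$

The second inequality follows from (13). For the first, we show that each of the four ways to violate soundness contributes at most a quarter of the bound.

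- Condition (S1) is covered by (13).
- For $t\ge1$, the vertex itself is not $(t-1)$-sound with probability at most $e^{-\omega_{n+1}}\le e^{-4\omega_n}\le\frac14e^{-2\omega_n}$.
- For $t\ge1$, some child is not $(t-1)$-sound with probability at most $m_jP_{t-1,j-1}\le\frac14(4m_{2n})^te^{-2\omega_n}$.
- For $j\ge1$, a violation of (S3) requires at least $s_n+1$ out of at most $m_{2n}^2$ independent events, each of probability at most $e^{-\omega_{n-1}}$. By (13) with $n-1$ in place of $n$, its probability is at most
$$\big(m_{2n}^2e^{-\omega_{n-1}}\big)^{s_n+1}\le e^{-(s_n+1)\omega_{n-1}/2}\le\tfrac14e^{-2\omega_n}.$$

This proves (14). In particular, the root is $T$-sound with probability at least $1-e^{-\omega_T}$.

**The number of nodes.** We count nodes per term of $f$. The leaves use $L'/L$ basis nodes and $O_{p,L}(1)$ ramp nodes. By (8) and (12), the base vertices of all later rounds use

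$$O_p\Big(\sum_{t\ge1}s_{2t}\delta_t\omega_t\Big)=O_p\Big(\sum_{t\ge1}L^{1/2-t}\,2^{(9t-t^2)/2}\Big)=O_p(L^{-1/2})$$

nodes. A vertex of level $j$ lies above the base in at most $j$ rounds. So the tests above the base use $O_p(\sum_{j\ge1}j\omega_j/B_j)=O_p(L^{-1/2})$ nodes.

Now fix $L$ so large that (13) holds and there are at most $(1+\varepsilon/2)/(1-p)$ basis nodes per term.

For general $M$, take the largest $T$ with $B_{2T}\le\varepsilon M/4$. Add fewer than $B_{2T}$ zero terms, split the terms into groups of $B_{2T}$, and use one tree for each group. Since $(1+\varepsilon/4)(1+\varepsilon/2)\le1+\varepsilon$, the node counts are as stated.

We have $\log_2B_j=3j^2+O_L(j)$. Hence $\log_2M=12T^2+O_{L,\varepsilon}(T)$, and so $\omega_T\ge M^{1/24-o(1)}$.

Finally, let $S$ be the sum of the outputs of the trees. The case $A=0$ is trivial. Otherwise put

$$\tilde f=2A\operatorname{sat}\left(\frac S{2A}+\frac12\right)-A,$$

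using a bundle with $r=M$. Then $|\tilde f|\le A$ always. The probability that $\tilde f$ differs from $f$ is at most $Me^{-\omega_T}+\pi^M$, which is below $\exp(-M^{1/25})$ for large $M$. **Q.E.D.**

### 4.3 Optimality of the rate (Theorem 2)

Fix a fault pattern under which the network computes $f$, and let $h_1,\dots,h_n$ be the working basis nodes. All net inputs are continuous in $x$. Treating the ramp nodes one at a time, we find an open ball in $X$ on which each of them stays in a single affine piece of $\operatorname{sat}$.

On this ball, $h_l=\exp(v_l-\|x\|^2/\sigma)$, where $v_l$ is affine in $x,h_1,\dots,h_{l-1}$. Let $\mathcal R$ be the ring of functions on the ball that are real polynomials in $x,h_1,\dots,h_n$. It consists of analytic functions, so it is an integral domain. It contains $f$. By induction on $l$, it contains the partial derivatives of each $h_l$, and so it is closed under differentiation.

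Choose $z\in R^d$ such that the numbers $z^Tc_i$ are distinct. The operator $Du=\frac\sigma2z^T\nabla u+(z^Tx)u$ preserves $\mathcal R$, and $D\phi_i=(z^Tc_i)\phi_i$. Hence

$$D^lf=\sum_i\theta_i(z^Tc_i)^l\phi_i\in\mathcal R\qquad(l=0,\dots,M-1).$$

Inverting the Vandermonde matrix shows that every $\phi_i$ belongs to $\mathcal R$.

Next, the coordinates of $x$ and the functions $\phi_1,\dots,\phi_M$ are algebraically independent. Suppose instead that $\sum_\alpha P_\alpha(x)\prod_i\phi_i^{\alpha_i}=0$, where the sum is finite and nonempty and the polynomials $P_\alpha$ are nonzero. By analyticity, this holds on all of $R^d$.

The vectors $\sum_i\alpha_ic_i$ are distinct, by the assumption on the centers. Choose $z'$ such that their inner products with $z'$ are distinct and every $P_\alpha(z')$ is nonzero. On the ray $x=\xi z'$, the product indexed by $\alpha$ is a positive multiple of

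$$\exp\Big(-\frac{\xi^2\|z'\|^2}\sigma\sum_i\alpha_i+\frac{2\xi}\sigma z'^T\sum_i\alpha_ic_i\Big).$$

As $\xi\to\infty$, one of these products exceeds all the others by an exponential factor. Its coefficient is a nonzero polynomial in $\xi$, so the sum cannot vanish. This is a contradiction.

Thus $\mathcal R$ is generated by $d+n$ elements and contains $d+M$ algebraically independent ones. Comparing transcendence degrees gives $n\ge M$.

The number of working basis nodes is binomial. If its mean is at most $(1-\varepsilon)M$, the Chernoff bound shows that it reaches $M$ with probability at most $(e^\varepsilon(1-\varepsilon))^M\le e^{-\varepsilon^2M/2}$. **Q.E.D.**

### 4.4 Worst-case multinode fault (Theorem 3)

The positive and negative terms can be treated separately, so assume that all $\tau_i=1$. Let $\zeta$ be an invertible affine map with $\zeta(I)\subset[2,3]$, and put $z_i=\zeta(u_i(x))$.

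For each $i$, use a basis node $h_i$ with net input $u_i(x)$. Put $v_i=(3k+3)h_i/\eta-z_i$, and use a ramp node $h_i'$ with net input $v_i/K$, where $K\ge\sup v_i$. The signal $e_i=Kh_i'-v_i$ then satisfies

$$\begin{cases}e_i=0&\text{if both nodes work,}\\ e_i=z_i\in[2,3]&\text{if }h_i\text{ is faulty,}\\ e_i\le-3k&\text{if only }h_i'\text{ is faulty.}\end{cases}$$

At most $k$ of the $e_i$ are nonzero.

A random map from $\{1,\dots,M\}$ to $\{1,\dots,k^2\}$ is injective on a given set of at most $k$ indices with probability greater than $1/2$. There are at most $M^k$ such nonempty sets. Hence there is a family of $\lceil k\log_2M\rceil$ maps such that each of these sets is mapped injectively by some member.

For each map $H$ in the family and each $l\le k^2$, form the signal $y=\sum_{H(i)=l}e_i$. If its only nonzero summand comes from a faulty basis node $h_i$, then $y=z_i\in[2,3]$. In every other case, $y\le0$ or $y\ge4$. So $b=\operatorname{sat}(y-1)-\operatorname{sat}(y-3)$ is a bit that detects the first case.

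With two gates and one basis node, compute $b\,g(x,b\,\zeta^{-1}(y))$. Let $S_H$ be the sum of these values over $l$. Then $S_H$ is a sum of distinct terms that are missing from $\sum_ih_i$. It contains all the missing terms when $H$ is injective on $\{i:e_i\ne0\}$. Since the terms are positive,

$$f=\sum_ih_i+\max_HS_H.$$

The maximum costs one ramp node per map, because $\max\{S,S'\}=S+K\operatorname{sat}((S'-S)/K)$.

Apart from the nodes $h_i$ and $h_i'$, we have used $O(k^3\log M)$ nodes. Replace each of them by a bundle with $r=k+1$. By Lemma 1, no such bundle can fail under $k$ faults. **Q.E.D.**

## 5 Conclusions

With lateral connections and linearly many faulty ramp nodes, a single-output RBF network can be computed exactly, with high probability, at any fault rate below one. For generic centers, the number of Gaussian nodes required is $M/(1-p)$ up to a factor arbitrarily close to one. In this architecture fault tolerance need not be traded against fit. By (5), a network may be trained for generalization alone and then protected without changing the function it computes.

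The results count nodes only. The construction uses large fan-in, large weights and exact arithmetic, and neither the constant $C_0$ nor the exponent $1/25$ has been optimized. We have not determined whether $O(M+k)$ nodes can tolerate every set of $k$ faults, or whether fault injection training of a lateral network can find a comparable code by itself.
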